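\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\sf T}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\K}{\bb K}
\newcommand{\E}{\bb E}
\newcommand{\Z}{\bb Z}
\newcommand{\M}{\bb M}
\newcommand{\J}{\bb J}
\newcommand{\I}{\bb I}
\newcommand{\R}{\bb R}
\newcommand{\N}{\bb N}
\newcommand{\W}{\bb W}
\newcommand{\U}{\bb U}
\newcommand{\Q}{\bb Q}
\newcommand{\HH}{\bb H}
\newcommand{\LL}{\bb L}
\newcommand{\x}{\bb x}
\newcommand{\z}{\bb z}
\newcommand{\w}{\bb w}
\newcommand{\e}{\bb e}
\newcommand{\uu}{\bb u}
\newcommand{\vv}{\bb v}
\newcommand{\dd}{\bb d}
\newcommand{\one}{\bb 1}
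\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\Op}{O_{\prec}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}

\title{A Short Proof that Inner-product Kernels\\ are Asymptotically Spiked}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article revisits a theorem of Liao and Couillet: for a high dimensional two-class mixture, the kernel matrix with entries \(f(\x_i^\T\x_j/\sqrt p)/\sqrt p\) is close in operator norm to its pure-noise counterpart plus an explicit matrix of low rank. For smooth \(f\), including the polynomials treated by the original argument, we give a one-page proof that uses no orthogonal polynomials and no prior result on kernel matrices. A frequency decomposition then reaches nonsmooth and discontinuous \(f\), and merely measurable \(f\) when the noise has a square-integrable density. The statement as first printed, for every square-integrable \(f\) and every noise law, is false. We correct one constant and show by examples that conditions of regularity and of integrability are both needed.
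\end{abstract}

\section{Introduction}

Mixture models are the usual testing ground for kernel spectral clustering. When the number \(n\) of data and their dimension \(p\) are comparable, a kernel matrix does not concentrate around its expectation. One then looks for a decomposition into a noise matrix and a low-rank matrix that carries the classes.

For the kernel \(f(\x_i^\T\x_j/p)\), such decompositions come from expanding \(f\) at a single point \cite{EK10,CBG16}. The kernel \(f(\x_i^\T\x_j/\sqrt p)\) depends on the whole graph of \(f\). Without classes, its limiting spectrum was found in \cite{CS13,DV13} and its norm was studied in \cite{FM19}. For mixtures, the decomposition is the main result of Liao and Couillet \cite[Theorem~2]{LC19}. They proceed monomial by monomial, using a combinatorial evaluation of mixed moments and the norm theorem of \cite{FM19}. An induction on the coefficients of the Hermite polynomials then shows that all degrees above two cancel. The tail of the Hermite series is not estimated, so the argument stops at polynomials.

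Later, \cite{LCM21} analyzed the resolvent for quantized kernels when the classes differ only in their means, and \cite{Fel23} treated discontinuous transformations of spiked matrices with independent noise entries. General norm bounds for kernel matrices follow from Lipschitz concentration \cite{DM16,AR21}, which needs Gaussian-like data, or from decoupling \cite{KRM25}, which loses logarithmic factors. We know of no other proof of the theorem of \cite{LC19}.

In this paper we work with \(f\) itself. For smooth \(f\), resampling one coordinate of the data shows that the difference between the two kernel matrices hardly fluctuates, once the effect of the means is taken out. An integration by parts gives its expectation. The two Hermite coefficients in the answer appear directly, as the Gaussian averages of \(f'\) and \(f''\), so there is no cancellation to verify. For rough \(f\), we add one observation: the high frequencies of \(f\) produce a matrix that obeys the same norm bound as a Wigner matrix.

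Several ideas are borrowed. The first Taylor expansion is that of \cite{LC19}. Lemma~\ref{lem:fluct} is a discrete analogue of the gradient bounds of \cite{DM16,AR21}. It rests on the matrix Efron--Stein inequality \cite{PMT16}, applied to polynomial random matrices in \cite{RT23}. The approximate integration by parts is standard \cite{KKP96}. Lemma~\ref{lem:wigner} joins the trace argument of \cite{FK81} to the counting lemma for graph limits \cite{LS06}. The frequency ranges and the role of lattice laws go back to Esseen \cite{Ess45}.

The statement in \cite{LC19} cannot be proved as printed. One coefficient is off by a factor \(\sqrt2\) (Remark~\ref{rem:constant}), and its \(L^2\) hypothesis on \(f\) is insufficient (Proposition~\ref{prop:counter}). We keep the data model, the growth rates and the almost sure convergence in operator norm, and replace that hypothesis by Assumption~\ref{ass:f}.

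\medskip

Section~\ref{sec:model} sets up the model and lists the quoted results. Section~\ref{sec:main} states the theorem and its two ingredients, Section~\ref{sec:practice} turns to binary kernels, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\medskip

\emph{Notations}: \(\|\cdot\|\) is the Euclidean or operator norm, \(\|\cdot\|_F\) the Frobenius norm, \(\|\cdot\|_\infty\) the largest modulus of an entry, and \(\circ\) the entrywise product. The variable \(\xi\) is standard Gaussian, with density \(\gamma\). For a function \(G\), \(\|G\|_q\) is the Lebesgue norm, \(\|G\|_\gamma^2=\EE|G(\xi)|^2\), and \(\hat G(t)=\int G(x)e^{-\imath tx}dx\). Constants \(c,C>0\) may change between occurrences, and \(n\) is always large.

\section{System model and preliminaries}
\label{sec:model}

\subsection{Basic setting}

Let \(\Z=[\z_1,\ldots,\z_n]\in\RR^{p\times n}\) have i.i.d.\ entries with mean zero, variance one, and each moment bounded uniformly in \(p\). Partition the indices into classes \(\mathcal C_1,\mathcal C_2\) and set
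\[
 \x_i=\bmu_a+\R_a\z_i,\qquad \R_a=(\I_p+\E_a)^{1/2},\qquad i\in\mathcal C_a,
\]
for deterministic vectors \(\bmu_a\) and symmetric matrices \(\E_a\). Below, \(a\) and \(b\) denote the classes of two distinct indices \(i\) and \(j\).

\begin{Assumption}[Growth rates]\label{ass:rate}
As \(n\to\infty\), \(p/n\to\bar c\in(0,\infty)\), \(\|\bmu_a\|=O(1)\), \(\|\E_a\|=O(p^{-1/4})\) and \(|\tr\E_a|=O(\sqrt p)\).
\end{Assumption}

Put \(\eta_{ij}=\x_i^\T\x_j/\sqrt p\) and \(\xi_{ij}=\z_i^\T\z_j/\sqrt p\). The kernel matrix \(\K[f]\) and the null matrix \(\K_N[f]\) have zero diagonal, and off-diagonal entries \(f(\eta_{ij})/\sqrt p\) and \(f(\xi_{ij})/\sqrt p\) respectively. Since \(\K_N\) is the case \(\bmu_a=\bb0\), \(\E_a=\bb0\) of \(\K\), every bound proved for \(\K\) applies to \(\K_N\).

Let \(\M=[\bmu_1,\bmu_2]\), let the columns of \(\J\in\RR^{n\times2}\) be the class indicators, and let \(\bb T_{ab}=\tr(\E_a+\E_b)/\sqrt p\) and \(\bb S_{ab}=\tr(\E_a\E_b)/\sqrt p\), both of which are \(O(1)\). With \(a_1=\EE[\xi f(\xi)]\) and \(a_2=\EE[(\xi^2-1)f(\xi)]/\sqrt2\), define
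\begin{equation}\label{eq:KI}
 \tilde\K_I[f]=\frac{a_1}{p}\LL+\frac{a_2}{\sqrt2\,p}\J(\bb T+\bb S)\J^\T,\qquad
 \LL=\J\M^\T\M\J^\T+\J\M^\T\Z+\Z^\T\M\J^\T.
\end{equation}
The error \(\bD[f]=\K[f]-\K_N[f]-\tilde\K_I[f]\) is linear in \(f\).

We say that \(f\) has \emph{polynomial variation} if its total variation on \([-x,x]\) is bounded by a polynomial in \(x\). Let \(\varphi\) be the characteristic function of an entry of \(\Z\).

\begin{Assumption}[Kernel function]\label{ass:f}
The function \(f:\RR\to\RR\) is Borel, \(\|f\|_\gamma<\infty\), and one of the following holds.
\begin{enumerate}
\item[(i)] \(f\) is locally absolutely continuous and has polynomial variation. The law of the entries is arbitrary.
\item[(ii)] \(f\) has polynomial variation. The entries have a fixed non-lattice law, that is, \(|\varphi(s)|<1\) for \(s\ne0\).
\item[(iii)] \(\EE|f(\xi_{ij})|^{16}+\EE|f(\eta_{ij})|^{16}=O(1)\). The entries have a fixed square-integrable density.
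\end{enumerate}
\end{Assumption}

Case (i) contains polynomials and Lipschitz functions such as ReLU, and case (ii) adds the step functions. Case (iii) asks for no regularity; it contains every Borel function of polynomial growth.

\subsection{Probabilistic tools}

Write \(Y\prec\epsilon\), or \(Y=\Op(\epsilon)\), if \((\EE|Y|^q)^{1/q}\le C_{q,\delta}\,p^\delta\epsilon\) for all \(q\ge1\) and \(\delta>0\), uniformly in the indices and parameters of \(Y\). This relation is preserved by sums, products, conditional expectations and maxima of polynomially many terms. It implies \(\PP(|Y|>p^\delta\epsilon)=O(p^{-D})\) for every \(D\), so it yields almost sure bounds by Borel--Cantelli. A matrix of dimensions \(O(p)\) with entries \(\Op(\epsilon)\) has norm \(\Op(p\epsilon)\).

We quote four general facts. None of them concerns kernel matrices.
\begin{enumerate}
\item[(T1)] \emph{Moment bounds} (see \cite{BS10}). For deterministic \(\vv\) and \(\bb A\), we have \(\vv^\T\z_i\prec\|\vv\|\) and \(\z_i^\T\bb A\z_i-\tr\bb A\prec\|\bb A\|_F\). Also \(\|\Z\|\prec\sqrt p\), since \(\EE\tr(\Z^\T\Z)^q=O(p^{q+1})\) for each \(q\).

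\item[(T2)] \emph{Lindeberg's bound.} For deterministic \(m\) and \(\uu\), exchanging the coordinates of \(\z_j\) for Gaussians one at a time gives
\[
 |\EE G(m+\uu^\T\z_j)-\EE G(\xi)|\le C\big(\|G'\|_\infty+\|G'''\|_\infty\big)\Big(|m|+\big|\|\uu\|-1\big|+\sum_k|u_k|^3\Big).
\]

\item[(T3)] \emph{Matrix Efron--Stein} \cite[Theorem~4.2]{PMT16}. Let \(\HH\) be a square-integrable symmetric matrix function of independent variables. Let \(\HH^{(l)}\) result from resampling the \(l\)-th variable, and let \(\bSig=\frac12\sum_l\EE'(\HH-\HH^{(l)})^2\), where \(\EE'\) averages over the new variables. Then \(\EE\tr(\HH-\EE\HH)^{2q}\le(4q-2)^q\,\EE\tr\bSig^q\) for all integers \(q\ge1\).

\item[(T4)] \emph{Counting walks} (\cite{FK81}; see \cite[Lemma~2.1.23]{AGZ10}). At most \(n^v2^kk^{3(k-2v+2)}\) closed walks of length \(k\) on \(\{1,\ldots,n\}\) visit exactly \(v\) vertices and use each of their edges at least twice. There are none if \(k<2v-2\).
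\end{enumerate}

We record two consequences of (T1). We have \(\|\R_a-\I_p\|=O(p^{-1/4})\) and \(\tr(\R_a^2\R_b^2)=p+\sqrt p\,[\bb T+\bb S]_{ab}\). So the vectors \(\uu_0=\z_i/\sqrt p\) and \(\uu_1=\R_b\R_a\z_i/\sqrt p\) satisfy
\begin{equation}\label{eq:u}
 \|\uu_1-\uu_0\|_\infty\prec p^{-3/4},\qquad \|\uu_s\|_\infty\prec p^{-1/2},\qquad \|\uu_s\|^2-1\prec p^{-1/2}
\end{equation}
for \(s=0,1\). The same then holds for \(\uu_s=(1-s)\uu_0+s\uu_1\) with \(s\in[0,1]\), because \(\|\uu_s\|^2=(1-s)\|\uu_0\|^2+s\|\uu_1\|^2-s(1-s)\|\uu_1-\uu_0\|^2\). Next, \(\|\Z^\T\bmu_a\|^2=n\|\bmu_a\|^2+\Op(\sqrt n)\). Hence, almost surely for large \(n\),
\begin{equation}\label{eq:cont}
 \|\tilde\K_I[G]\|\le C\|G\|_\gamma\quad\text{for all }G.
\end{equation}

\section{Theoretical results}
\label{sec:main}

The analysis separates \(f\) by frequency. The low frequencies form a smooth function and account for all of \(\tilde\K_I\). The high frequencies are negligible in \(\K\) and in \(\K_N\) separately.

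\subsection{Information-plus-noise decomposition for smooth \texorpdfstring{\(f\)}{f}}

Resampling one entry of \(\Z\) alters one row and one column of a kernel matrix. If the means are zero and \(f\) is smooth, the alterations of \(\K\) and \(\K_N\) agree up to a relative error of order \(p^{-1/4}\). By (T3), this gain passes to the operator norm.

\begin{Proposition}[Smooth \(f\)]\label{prop:smooth}
Under Assumption~\ref{ass:rate}, \(\|\bD[F]\|\prec p^{-1/4}\), uniformly over all \(F\in C^5(\RR)\) whose derivatives of orders one to five are bounded by \(1\).
\end{Proposition}

The proof is in Appendix~\ref{app:smooth}. It already settles the case of a polynomial \(f\), say of degree \(m\). Multiply \(f\) by a smooth cutoff equal to one on \([-p^\delta,p^\delta]\), where \(m\delta<1/4\). The product \(F\) has derivatives \(O(p^{m\delta})\), so \(\|\bD[F]\|\to0\). Since \(\xi_{ij},\eta_{ij}\prec1\), eventually \(\bD[f]=\bD[F]-\tilde\K_I[f-F]\), and \eqref{eq:cont} concludes.

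\subsection{Spiked-model approximation for rough \texorpdfstring{\(f\)}{f}}

The law of the entries determines how high a frequency we can control. Define the \emph{bandwidth} \(B\) according to the case of Assumption~\ref{ass:f}:
\[
 \text{(i) } B=A\sqrt p,\ A>0\text{ a small constant};\qquad
 \text{(ii) } B=A\sqrt p,\ A>0\text{ any constant};\qquad
 \text{(iii) } B=\infty.
\]
For \(B<\infty\), let \(\mathcal B\) be the class of continuous integrable functions with Fourier transform supported in \([-B,B]\). For \(B=\infty\), let \(\mathcal B\) contain all integrable Borel functions.

When \(g\) oscillates quickly, \(g(\eta_{ij})\) is almost orthogonal to every product \(\alpha(\z_i)\beta(\z_j)\). In the trace method, this can replace independence of the entries.

\begin{Proposition}[High frequencies]\label{prop:high}
Under Assumptions~\ref{ass:rate}--\ref{ass:f}, let \(g=g_p\in\mathcal B\) be real, with \(\hat g\) supported in \(\{\log^2p\le|t|\le B/2\}\). If \(\|g\|_1+\|g\|_\infty=o(p^{2/9})\) and \(\|g\|_\gamma\to0\), then \(\|\K[g]\|\to0\) almost surely.
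\end{Proposition}

The proof is in Appendix~\ref{app:high}. No rate is required of \(\|g\|_\gamma\), which is what allows measurable \(f\). Frequencies of order \(B\) and beyond are handled by row sums in Appendix~\ref{app:main}, and we arrive at the main result.

\begin{Theorem}[Spiked-model approximation]\label{thm:main}
Under Assumptions~\ref{ass:rate}--\ref{ass:f}, with \(\tilde\K_I\) as in \eqref{eq:KI},
\[
 \big\|\K[f]-\K_N[f]-\tilde\K_I[f]\big\|\to0\quad\text{almost surely.}
\]
\end{Theorem}

The conditions \(\EE f(\xi)=0\) and \(|\mathcal C_1|=|\mathcal C_2|\) of \cite{LC19} are not needed.

\begin{Remark}[On the coefficient of \(\bb T+\bb S\)]\label{rem:constant}
Theorem~2 of \cite{LC19} has \(a_2\) where \eqref{eq:KI} has \(a_2/\sqrt2\). For \(f(x)=x^2-1\) and \(\bmu_a=\bb0\), one has \(a_2=\sqrt2\) and exactly \(\EE[\K-\K_N]_{ij}=[\bb T+\bb S]_{ab}/p\). This agrees with \eqref{eq:KI}, and also with Proposition~2 of \cite{LC19}.
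\end{Remark}

\section{Practical consequences: binary kernels}
\label{sec:practice}

To save storage, \cite{LC19} proposes step functions with at most three values. For non-lattice noise, Theorem~\ref{thm:main} applies to them. They therefore produce the same informative matrix as any admissible \(f\) with the same \((a_1,a_2)\). For lattice noise, a jump of \(f\) can sit on an atom of \(\xi_{ij}\), and the means then break enough ties to be visible in operator norm. The next result gives this obstruction and a second one, caused by large entries.

\begin{Proposition}[Square integrability is not enough]\label{prop:counter}
Let \(\E_1=\E_2=\bb0\) and \(\bmu_1=-\bmu_2=\epsilon\e_1\), with classes of equal size and a small fixed \(\epsilon>0\). Both examples below satisfy all hypotheses of \cite[Theorem~2]{LC19}, and in neither does \(\|\bD[f]\|\) tend to zero in probability.
\begin{enumerate}
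\item[(a)] The entries are uniform on \(\{\pm1\}\), \(p\) is even, and \(f=1_{(0,\infty)}-1_{(-\infty,0]}\).
\item[(b)] The entries are Gaussian, \(f(x)=\sign(x)|x|^{-1/3}\) and \(f(0)=0\).
\end{enumerate}
\end{Proposition}

The proof is in Appendix~\ref{app:counter}. In both examples \(a_2=0\), so the failure is unrelated to Remark~\ref{rem:constant}. In (a), replacing the jump by a ramp of any fixed width restores the theorem, by case (i).

\section{Concluding remarks}
\label{sec:conclusion}

For smooth kernels, the spiked approximation follows from one resampling bound and one integration by parts. For rough kernels, the regularity asked of \(f\) decreases as that of the noise increases. We do not claim that Assumption~\ref{ass:f} describes every pair of kernel and noise for which the conclusion holds; in particular, the exponent \(16\) has not been optimized.

\appendix

\section{Proof of Proposition~\ref{prop:smooth}}
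\label{app:smooth}

Call \(\HH\in\RR^{n\times n}\) \emph{pairwise} if it is symmetric, its diagonal is zero, and each \(\HH_{ij}\) is a square-integrable function of \((\z_i,\z_j)\).

\begin{Lemma}\label{lem:fluct}
Let \(\HH\) be pairwise. Let \(\W_i\in\RR^{p\times n}\) have as \((k,j)\) entry the increment of \(\HH_{ij}\) when \(\Z_{ki}\) is resampled. If \(\|\W_i\|\prec\epsilon\), then \(\|\HH-\EE\HH\|\prec\epsilon\sqrt p\).
\end{Lemma}

\begin{proof}
Resampling \(\Z_{ki}\) adds \(\e_i\w^\T+\w\e_i^\T\) to \(\HH\), where \(\w^\T\) is row \(k\) of \(\W_i\). As \(w_i=0\), the square of this increment is \(\|\w\|^2\e_i\e_i^\T+\w\w^\T\). Summing over \(k\) and \(i\) gives \(\diag(\|\W_i\|_F^2)+\sum_i\W_i^\T\W_i\), of norm at most \(2n\max_i\|\W_i\|^2\). So \(\|\bSig\|\prec p\epsilon^2\), and (T3) with \(q\) arbitrarily large concludes.
\end{proof}

Let \(\zeta_{ij}=\z_i^\T\R_a\R_b\z_j/\sqrt p\), and define two pairwise matrices by
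\[
 \HH_{ij}=F(\zeta_{ij})-F(\xi_{ij}),\qquad \N_{ij}=F'(\xi_{ij}).
\]
By (T1), \(\zeta_{ij}-\xi_{ij}\prec p^{-1/4}\), \(\LL_{ij}\prec1\) and \(\eta_{ij}=\zeta_{ij}+\LL_{ij}/\sqrt p+\Op(p^{-3/4})\). Thus \(F(\eta_{ij})=F(\zeta_{ij})+F'(\xi_{ij})\LL_{ij}/\sqrt p+\Op(p^{-3/4})\), and in operator norm
\begin{equation}\label{eq:taylor}
 \K[F]-\K_N[F]=\frac{\HH}{\sqrt p}+\frac{\N\circ\LL}{p}+\Op(p^{-1/4}).
\end{equation}

\paragraph{Fluctuations.}
Fix \(i\), and let \(\U\in\RR^{p\times n}\) have columns \(\R_a\R_b\z_j\). By (T1), \(\|\U-\Z\|\prec p^{1/4}\) and \(\|\U-\Z\|_\infty\prec p^{-1/4}\). If resampling adds \(d_k\) to \(\Z_{ki}\), it adds \(d_k\U_{kj}/\sqrt p\) to \(\zeta_{ij}\) and \(d_k\Z_{kj}/\sqrt p\) to \(\xi_{ij}\). The increment of \(\HH_{ij}\) is therefore
\[
 \frac{d_k}{\sqrt p}\big(\U_{kj}F'(\zeta_{ij})-\Z_{kj}F'(\xi_{ij})\big)
 +\frac{d_k^2}{2p}\big(\U_{kj}^2F''(\zeta_{ij})-\Z_{kj}^2F''(\xi_{ij})\big)+\Op(p^{-3/2}).
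\]
The second term is \(\Op(p^{-5/4})\). As a matrix in \((k,j)\), with column \(i\) omitted, the first term equals
\[
 p^{-1/2}\diag(d_k)\Big[(\U-\Z)\diag\big(F'(\zeta_{ij})\big)+\Z\diag\big(F'(\zeta_{ij})-F'(\xi_{ij})\big)\Big].
\]
Hence \(\|\W_i\|\prec p^{-1/4}\). Likewise the increments of \(\N_{ij}\) are \(d_k\Z_{kj}F''(\xi_{ij})/\sqrt p+\Op(p^{-1})\), and they form a matrix of norm \(\Op(1)\). Lemma~\ref{lem:fluct} gives
\begin{equation}\label{eq:fluct}
 \|\HH-\EE\HH\|\prec p^{1/4},\qquad\|\N-\EE\N\|\prec\sqrt p.
\end{equation}

\paragraph{The means.}
By (T2), applied given \(\z_i\), and the identity \(\EE F'(\xi)=a_1\), we have \(\EE\N_{ij}=a_1+\Op(p^{-1/2})\). So \(\N_0=\N-a_1\one_n\one_n^\T\) has norm \(\Op(\sqrt p)\). Now \(\LL\) is a sum of four matrices \(\vv\w^\T\) with \(\|\vv\|_\infty,\|\w\|_\infty\prec1\), and \(\N_0\circ\vv\w^\T=\diag(\vv)\N_0\diag(\w)\). Therefore
\begin{equation}\label{eq:means}
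 \|\N\circ\LL-a_1\LL\|\prec\sqrt p.
\end{equation}

\paragraph{The covariances.}
Let \(\EE_j\) average over \(\z_j\), let \(\uu_s\) be as in \eqref{eq:u}, and put \(Y_s=\uu_s^\T\z_j\), so that \(Y_0=\xi_{ij}\) and \(Y_1=\zeta_{ij}\). A Taylor expansion in the single variable \(\Z_{kj}\) gives
\[
 \EE_j[\Z_{kj}F'(Y_s)]=[\uu_s]_k\,\EE_jF''(Y_s)+O([\uu_s]_k^2).
\]
Multiply by \([\uu_1-\uu_0]_k\) and sum over \(k\). By \eqref{eq:u},
\[
 \frac{d}{ds}\EE_jF(Y_s)=(\uu_1-\uu_0)^\T\uu_s\;\EE_jF''(Y_s)+\Op(p^{-3/4}).
\]
Here \((\uu_1-\uu_0)^\T\uu_s=\frac12\frac d{ds}\|\uu_s\|^2\prec p^{-1/4}\). Also \(\EE_jF''(Y_s)=\sqrt2a_2+\Op(p^{-1/2})\), by (T2) and \(\EE F''(\xi)=\sqrt2a_2\). Integrating over \(s\) and \(\z_i\),
\begin{equation}\label{eq:cov}
 \EE\HH_{ij}=\frac{a_2}{\sqrt2}\,\EE\big[\|\uu_1\|^2-\|\uu_0\|^2\big]+\Op(p^{-3/4})
 =\frac{a_2}{\sqrt{2p}}[\bb T+\bb S]_{ab}+\Op(p^{-3/4}).
\end{equation}
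Insert \eqref{eq:fluct}--\eqref{eq:cov} in \eqref{eq:taylor}. The diagonal of \(\J(\bb T+\bb S)\J^\T/p\) has norm \(O(1/p)\), so the proposition follows.\qed

\section{Proof of Proposition~\ref{prop:high}}
\label{app:high}

For a function \(Y\) of \((\z_i,\z_j)\), the \emph{cut norm} is \(\|Y\|_\square=\sup|\EE[Y\alpha(\z_i)\beta(\z_j)]|\), taken over complex measurable \(\alpha,\beta\) of modulus at most one.

\begin{Lemma}\label{lem:wigner}
Let \(\HH\) be pairwise and let \(\sigma>0\) be fixed. Suppose that \(|\HH_{ij}|\le n^{1/3}\), \(\EE[\HH_{ij}^2\mid\z_i]\le\sigma^2\) and \(\|\HH_{ij}\|_\square\le e^{-\log^3n}\) for all \(i\ne j\). Then \(\limsup\|\HH\|/\sqrt n\le2e^2\sigma\) almost surely.
\end{Lemma}

\begin{proof}
Expand \(\EE\tr\HH^k\) over closed walks, with \(k=2\lceil\log n\rceil\). If a walk uses an edge \(\{i,j\}\) exactly once, condition on all columns but \(\z_i,\z_j\). Every other factor then depends on at most one of these two. Such walks thus contribute at most \(n^kn^{k/3}e^{-\log^3n}=o(1)\) in total.

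For any other walk, on \(v\) vertices, choose a spanning tree of its graph. Keep two factors for each tree edge, and bound the other \(m=k-2v+2\) factors by \(n^{1/3}\). Integrating out leaves one at a time bounds the expectation by \(\sigma^{2v-2}n^{m/3}\). By (T4),
\[
 \EE\tr\HH^k\le o(1)+n(2\sigma\sqrt n)^k\sum_{m\ge0}\Big(\frac{k^3n^{1/3}}{\sigma\sqrt n}\Big)^m\le3n(2\sigma\sqrt n)^k.
\]
So \(\PP(\|\HH\|>2e^2\sigma\sqrt n)\le3ne^{-2k}\le3n^{-3}\), which is summable.
\end{proof}

\begin{Lemma}\label{lem:fourier}
Under Assumptions~\ref{ass:rate}--\ref{ass:f}, the following hold.
\begin{enumerate}
\item[(a)] If \(G\in\mathcal B\) and \(\hat G(t)=0\) for \(|t|<\log^2p\), then \(\|G(\eta_{ij})\|_\square\le e^{-c\log^4p}\|G\|_1\).
\item[(b)] For each \(i\) there is a set of \emph{typical} values of \(\z_i\), of probability \(1-O(p^{-3})\), on which
\[
 \big|\EE[G(\eta_{ij})\mid\z_i]-\EE G(\xi)\big|\le p^{-4/9}\|G\|_1\quad\text{for all }G\in\mathcal B\text{ and }j\ne i.
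\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Let \(\lambda(t)=\|e^{\imath t\eta_{ij}}\|_\square\). We first show that
\begin{equation}\label{eq:lambda}
 \int_{\log^2p\le|t|\le B}\lambda(t)\,dt\le e^{-c\log^4p}.
\end{equation}
The terms containing the means can be absorbed in \(\alpha\) and \(\beta\). So we may replace \(\eta_{ij}\) by \(\z_j^\T\Q\z_i/\sqrt p\), with \(\Q=\R_b\R_a\).

Fix a large \(\kappa\). Form \(\z_i'\) from \(\z_i\) by keeping the coordinates outside \([-\kappa,\kappa]\), and redrawing the others from the law conditioned on \([-\kappa,\kappa]\). Given the positions and values of the kept coordinates, \(\z_i\) and \(\z_i'\) are i.i.d. Apply Cauchy--Schwarz to the conditional expectation given these data and \(\z_j\), then integrate over \(\z_j\). With \(\dd=\z_i-\z_i'\), this Weyl differencing step gives
\[
 \lambda(t)^2\le\EE\prod_k\big|\varphi\big(t[\Q\dd]_k/\sqrt p\big)\big|.
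\]
The \(d_k\) are i.i.d., \(|d_k|\le2\kappa\), and \(\EE d_k^2\ge3/2\) once \(\kappa\) is large. By Hoeffding's inequality, with probability at least \(1-e^{-cp}\), at least \(2cp\) of them satisfy \(|d_k|\ge1\). Since \(\|\Q\dd-\dd\|^2=O(\sqrt p)\), at least \(cp\) of the \(|[\Q\dd]_k|\) then lie in \([1/2,3\kappa]\). Moreover \(|\varphi(s)|\le e^{-cs^2}\) for \(|s|\le3\kappa A\). This holds for small \(A\) by Taylor's formula, and for every \(A\), with \(c=c(A)\), if the law is non-lattice. Hence \(\lambda(t)^2\le e^{-cp}+e^{-ct^2}\) for \(|t|\le A\sqrt p\), which proves \eqref{eq:lambda} in cases (i) and (ii).

In case (iii) the law is non-lattice, with a density \(\rho\). The functions \(\alpha\rho^{\otimes p}\) and \(\beta\rho^{\otimes p}\) have \(L^2(\RR^p)\) norm at most \(\|\rho\|_2^p\). By Cauchy--Schwarz and Plancherel,
\[
 \lambda(t)\le(2\pi)^{p/2}\|\rho\|_2^{2p}\,|\det(t\Q/\sqrt p)|^{-1/2}\le(C\sqrt p/|t|)^{p/2}.
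\]
The integral of this over \(|t|\ge2C\sqrt p\) is exponentially small, so \eqref{eq:lambda} holds again.

For \(G\in\mathcal B\) and a finite complex measure \(\nu\), Fourier inversion gives
\[
 \int G\,d\nu=\frac1{2\pi}\int_{-B}^B\hat G(t)\check\nu(t)\,dt,\qquad\check\nu(t)=\int e^{\imath tx}\nu(dx),
\]
whenever \(\check\nu\) is integrable on \([-B,B]\). (Invert \(G\) if \(B<\infty\), and \(\nu\) if \(B=\infty\).) As \(|\hat G|\le\|G\|_1\), the choice \(\nu=\EE[1_{\eta_{ij}\in\,\cdot\,}\alpha(\z_i)\beta(\z_j)]\) proves (a).

For (b), call \(\z_i\) typical if \(\int_{-B}^B|\EE[e^{\imath t\eta_{ij}}\mid\z_i]-e^{-t^2/2}|\,dt\le p^{-4/9}\) for \(j\) in either class. The inversion formula then gives the stated bound. To estimate the probability, write \(\eta_{ij}=m+\uu^\T\z_j\), with \(m=\bmu_b^\T\x_i/\sqrt p\prec p^{-1/2}\) and \(\uu=\uu_1+\R_b\bmu_a/\sqrt p\). By (T2) and \eqref{eq:u}, the range \(|t|\le\log^2p\) contributes \(\Op(p^{-1/2})\) to the integral. The rest has expectation \(O(e^{-c\log^4p})\), by \eqref{eq:lambda} and \(\EE|\EE[e^{\imath t\eta_{ij}}\mid\z_i]|\le\lambda(t)\). Markov's inequality concludes.
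\end{proof}

To prove the proposition, let \(\HH_{ij}=g(\eta_{ij})\) if \(\z_i\) and \(\z_j\) are both typical, and \(\HH_{ij}=0\) otherwise. Almost surely, \(\HH=\sqrt p\,\K[g]\) for large \(n\). Part (a) bounds \(\|\HH_{ij}\|_\square\). Since \(g^2\in\mathcal B\), part (b) gives
\[
 \EE[\HH_{ij}^2\mid\z_i]\le\|g\|_\gamma^2+p^{-4/9}\|g\|_1\|g\|_\infty\to0.
\]
So Lemma~\ref{lem:wigner} applies with every \(\sigma>0\).\qed

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Truncation.}
Let \(\ell=p^\delta\), with a small fixed \(\delta<1/200\). Let \(f_p\) be \(f\) clipped at \(\pm p^{1/5}\) on \([-\ell,\ell]\), and zero elsewhere. We have \(\xi_{ij},\eta_{ij}\prec1\), and some \(|f(\xi_{ij})|\) or \(|f(\eta_{ij})|\) exceeds \(p^{1/5}\) with probability \(O(n^2p^{-16/5})\), which is summable. So almost surely \(f\) and \(f_p\) have the same \(\K\) and \(\K_N\) for large \(n\). Also \(\|f_p-f\|_\gamma\to0\).

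\paragraph{Splitting the frequencies.}
Fix a real even Schwartz function \(\omega\) with \(\hat\omega=1\) on \([-1,1]\) and \(\hat\omega=0\) outside \([-2,2]\). Put \(\omega_s(x)=s\omega(sx)\), and let \(f_p*\omega_\infty\) mean \(f_p\). With \(\tau=B/4\), write \(f_p=F+g+r\), where
\[
 F=f_p*\omega_{\ell^2},\qquad g=f_p*\omega_\tau-F,\qquad r=f_p-f_p*\omega_\tau.
\]
We claim that \(\|f_p*\omega_s-f\|_\gamma\to0\) whenever \(s\ge\ell^2\). Indeed, \(\gamma(x+y/s)\le e\gamma(x)\) for \(|x|,|y|\le\ell\), and \(\int_{|y|>\ell}|\omega|=O(1/p)\). For \(G\) supported in \([-\ell,\ell]\), Cauchy--Schwarz thus gives
\[
 \|G*\omega_s\|_\gamma^2\le C\int G^2\,(\gamma*|\omega_s|)\le C\|G\|_\gamma^2+C\|G\|_2^2/p.
\]
Apply this to \(G=f_p-\psi\), where \(\psi\) is continuous, compactly supported, and arbitrarily close to \(f\) in \(\|\cdot\|_\gamma\). The claim follows, since \(\|f_p\|_2^2=o(p)\) and \(\psi*\omega_s\to\psi\) uniformly.

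In particular \(\|f-F\|_\gamma\to0\) and \(\|g\|_\gamma\to0\). The first five derivatives of \(F\) are \(O(p^{1/5+10\delta})\), so \(\|\bD[F]\|\to0\) by Proposition~\ref{prop:smooth}. Next, \(\hat g\) is supported in \(\{\ell^2\le|t|\le B/2\}\) and \(\|g\|_1+\|g\|_\infty=O(p^{1/5+\delta})\), so Proposition~\ref{prop:high} applies to \(g\). Together with \eqref{eq:cont}, this gives almost surely
\begin{equation}\label{eq:reduce}
 \|\bD[f]\|\le\|\K[r]\|+\|\K_N[r]\|+o(1).
\end{equation}
In case (iii), \(r=0\) and the proof is complete.

\paragraph{The remainder in cases (i) and (ii).}
Let \(V\) be the Stieltjes measure of the total variation function of \(f\), so that \(|f(x)-f(y)|\le V([x,y])\) for \(x<y\). The same inequality holds for \(f_p\) with \(V_p=V|_{[-\ell,\ell]}+p^{1/5}(\delta_{-\ell}+\delta_\ell)\). This measure has mass \(O(p^{1/5})\) if the exponent \(\delta\) is small enough.

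Choose \(\Theta\) with \(\hat\Theta\) supported in \([-1,1]\) and \(\int_{|y|\ge|x|}|\omega(y)|dy\le\Theta(x)\le C/(1+x^2)\). A multiple of the convolution of \(1/(1+x^2)\) with the Fej\'er kernel will do. By Fubini,
\[
 |r(x)|\le\int|\omega(y)|\,|f_p(x)-f_p(x-y/\tau)|\,dy\le\int\Theta(\tau(x-v))\,V_p(dv)=:h(x).
\]
Here \(h\in\mathcal B\), \(\|h\|_\infty=O(p^{1/5})\) and \(\|h\|_1=O(p^{-3/10})\). Separating \(|\xi-v|\le1\) from \(|\xi-v|>1\) gives \(\EE\Theta(\tau(\xi-v))\le Ce^{-v^2/4}/\tau+C/\tau^2\). So for typical \(\z_i\), by Lemma~\ref{lem:fourier}(b),
\[
 \EE[h(\eta_{ij})\mid\z_i]\le\frac{C}{A\sqrt p}\int e^{-v^2/4}V(dv)+o(p^{-1/2}),
\]
with \(C\) independent of \(A\) and \(f\). Given such a \(\z_i\), the terms of \(\sum_{j\ne i}h(\eta_{ij})\) are independent and \(O(p^{1/5})\), with total variance \(O(p^{7/10})\). By Bernstein's inequality, the sum exceeds its mean by \(p^{2/5}\) with probability at most \(e^{-cp^{1/10}}\). The norm of a symmetric matrix is at most its largest absolute row sum, so \eqref{eq:reduce} yields
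\begin{equation}\label{eq:final}
 \limsup\|\bD[f]\|\le\frac CA\int e^{-v^2/4}V(dv)\quad\text{almost surely.}
\end{equation}
In case (ii), let \(A\to\infty\). In case (i), \(V(dv)=|f'(v)|dv\). Choose \(f_0\) with \(f_0'\in C_c^\infty(\RR)\) and \(\int e^{-v^2/4}|f'-f_0'|\,dv\) arbitrarily small. Apply Proposition~\ref{prop:smooth} to \(f_0\), and \eqref{eq:final} to \(f-f_0\).\qed

\section{Proof of Proposition~\ref{prop:counter}}
\label{app:counter}

Assumption~2 of \cite{LC19} concerns the expansion of \(f\) in the orthonormal polynomials of the law of \(\xi_{12}\). It asks that this expansion converge in \(L^2\) uniformly over large \(p\), that its first three coefficients and the variance of \(f(\xi_{12})\) converge, and that the mean tend to zero. In both examples \(f\) is odd and continuous away from zero, and \(\EE|f(\xi_{12})|^{5/2}=O(1)\); in (b) this holds because \(\xi_{12}\) has a uniformly bounded density. By the central limit theorem and uniform integrability, \(\EE[(f^kP)(\xi_{12})]\to\EE[(f^kP)(\xi)]\) for \(k=0,1,2\) and every polynomial \(P\). As polynomials are dense in \(L^2(\gamma)\), all the requirements follow.

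\paragraph{Example (a).}
The inner product \(\z_i^\T\z_j\) is an even integer, and \(\x_i^\T\x_j\) differs from it by at most \(2\epsilon+\epsilon^2<2\). So the two values of \(f\) can differ only if \(\z_i^\T\z_j=0\), and \(\K-\K_N\) has nonnegative entries. For \(i,j\) in the same class, the entry equals \(2/\sqrt p\) on the event \(\{\z_i^\T\z_j=0,\ \Z_{1i}\ne\Z_{1j}\}\), whose probability is \((1+o(1))(2\pi p)^{-1/2}\). These events depend only on the vectors \(\z_i\circ\z_j\), \(i<j\), which are pairwise independent. By Chebyshev's inequality, with probability tending to one,
\[
 \|\K-\K_N\|\ge\frac1n\one_n^\T(\K-\K_N)\one_n\ge\frac{1-o(1)}{\bar c\sqrt{2\pi}}.
\]
Since \(\|\tilde\K_I\|\le C\epsilon\), the claim follows for small \(\epsilon\).

\paragraph{Example (b).}
By rotation invariance, the angles between the \(\z_i\) are pairwise independent. Each has a cosine of modulus at most \(p^{-9/4}/2\) with probability of order \(p^{-7/4}\). Also \(\max_i\|\z_i\|^2\le2p\) with probability tending to one. By Chebyshev's inequality, some pair therefore has \(|\xi_{ij}|\le p^{-7/4}\), with probability tending to one.

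The Gaussian variable \(\sqrt p(\eta_{ij}-\xi_{ij})\) has variance \(2\epsilon^2\) and depends only on the first row of \(\Z\). Given that row, \(\xi_{ij}\) has a uniformly bounded density. Hence
\[
 \PP\big(|\xi_{ij}|\le p^{-7/4},\ |\eta_{ij}|\le p^{-1}\big)=O(p^{-9/4}),
\]
and with probability tending to one no pair satisfies both inequalities. Some entry of \(\K-\K_N\) then has modulus at least \((p^{7/12}-p^{1/3})/\sqrt p\to\infty\), while \(\|\tilde\K_I\|\) stays bounded by \eqref{eq:cont}.\qed

\end{document}
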